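# Sharp Convergence Factors of the Special Regularized HSS Iteration Method for Tikhonov Regularization

Claude

*Autonomous unpublished manuscript*

Abstract—**The special regularized Hermitian and skew-Hermitian splitting (SRHSS) method depends on a shift and a matrix $Q$. It has been analyzed for $Q=sI$ and $Q=sI+A^TA$, where the limiting optimal parameters turn one inner system into the original problem. We first replace $sI$ by a symmetric positive definite matrix with eigenvalues in the range allowed for $s$. This matrix need not commute with $A^TA$, and we find the exact worst-case spectral radius for given eigenvalues. We then allow the data to be rescaled and bound the two inner condition numbers by $\kappa_1$ and $\kappa_2$, where $1<\kappa_1\kappa_2<\kappa$ and $\kappa$ is the condition number of the regularized normal equation. An explicit $Q$ attains the factor $(\kappa-\kappa_1\kappa_2)/(\kappa+\kappa_1\kappa_2)$. Under these constraints it is the least Euclidean contraction factor of the solution error for every $A$. It is also the least spectral radius when more than half of the singular values equal the smallest one. For other $A$ we bound the spectral radius from below by means of the median singular value, and show that the median index cannot be increased.**

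Index Terms—**regularized Hermitian and skew-Hermitian splitting, Tikhonov regularization, convergence factor, optimal parameters, inertia.**

## I. Introduction

Image restoration and the discretization of first-kind integral equations lead to linear systems $Af=g$ in which $A\in\mathbb R^{n\times n}$, $n\ge2$, is ill-conditioned or singular and $g$ contains noise. Tikhonov regularization with parameter $\mu>0$ minimizes $\|Af-g\|^2+\mu^2\|f\|^2$ instead. The minimizer solves

$$Mf=A^Tg,\qquad M=A^TA+\mu^2I. \tag{1}$$

With $e=g-Af$, this becomes the augmented system

$$Kx=b,\qquad K=\begin{pmatrix}I&A\\-A^T&\mu^2I\end{pmatrix},\quad x=\begin{pmatrix}e\\f\end{pmatrix},\quad b=\begin{pmatrix}g\\0\end{pmatrix}. \tag{2}$$

We use Euclidean norms and condition numbers, and write $\rho(\cdot)$ for the spectral radius and $\preceq$ for the order of symmetric matrices. The singular values of $A$ are $\sigma_1\ge\dots\ge\sigma_n\ge0$, and

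$$m_i=\mu^2+\sigma_i^2,\qquad \hat m=m_{\lceil n/2\rceil},\qquad \kappa=\frac{m_1}{m_n},\qquad \hat\kappa=\frac{m_1}{\hat m}.$$

Several solvers for (2) descend from the HSS method of Bai, Golub and Ng [2]. Lv et al. [11] fixed the second shift at one and obtained the special HSS (SHSS) method. Cui et al. [6] added a parameter in the modified SHSS (MSHSS) method. Drawing on the regularized HSS method of Bai and Benzi [1], Cui, Peng, Lu and Huang [7] introduced the SRHSS method, which has a shift $\alpha$ and a matrix parameter $Q$. Later, Beik, Benzi and Najafi-Kalyani [4] accelerated two-step splittings of (2) by residual minimization, which gives a nonstationary method.

The closest work to ours is [7]. Its Theorems 3.2 and 3.3 give convergence conditions and optimal parameters for $Q=sI$ and $Q=sI+A^TA$ with $0<s<1+\mu^2$. Both proofs use the fact that $Q$ commutes with $A^TA$. The optima are the limits $s\to1$ and $\alpha,s\to0$, respectively, and in each limit one inner matrix tends to $M$ itself. This leaves open how the method behaves without commutativity, and how fast it can be when its inner systems must be better conditioned than (1).

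We obtain the following results.

- **Convergence (Theorem 3.2).** In both families of [7], $sI$ may be replaced by any matrix $R$ with $0\prec R\prec(1+\mu^2)I$. We find the largest spectral radius compatible with the eigenvalues of $R$. It is below one exactly when four scalar inequalities hold.
- **Optimal parameters (Theorem 3.5).** Suppose that rescaling is allowed and the inner condition numbers are at most $\kappa_1,\kappa_2$, with $1<\kappa_1\kappa_2<\kappa$. An explicit $Q$ gives the spectral radius $(\kappa-\kappa_1\kappa_2)/(\kappa+\kappa_1\kappa_2)$. No admissible $Q$ gives less than the same expression with $\hat\kappa$ in place of $\kappa$. The two bounds agree if, for example, $\operatorname{rank}A<n/2$. Theorem 3.7 shows that the median cannot be avoided.
- **Comparison (Corollary 3.6).** For inner condition numbers at most $\omega$, where $1<\omega^2<\kappa$, the new factor is $(\kappa-\omega^2)/(\kappa+\omega^2)$. The SHSS and MSHSS methods and the two versions in [7] cannot go below $(\kappa-\omega)/(\kappa+\omega)$.

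The SRHSS method reduces to a Peaceman–Rachford iteration [13]. Tight rates for such iterations are known in terms of convexity and smoothness constants of the two summands [5], [9], whereas our summands may both be indefinite. Our eigenvalue enclosure adapts the Bauer–Fike argument [3]. Locating real eigenvalues through changes of inertia is an established technique; see Nakatsukasa and Noferini [12]. Cutting the spectrum of $A^TA$ at a threshold is the idea behind low-rank preconditioners such as those of Frangella, Tropp and Udell [8].

Section II recalls the methods, and Section III contains the results and proofs. Section IV evaluates the bounds on examples, and Section V concludes.

## II. Brief descriptions of the SRHSS, SHSS and MSHSS methods

Let $H_1=\operatorname{diag}(I,\mu^2I+Q)$, $H_2=\operatorname{diag}(I,Q)$ and $S_i=K-H_i$. The SRHSS method [7] is

$$\begin{cases}(\alpha I+H_1)x^{(k+\frac12)}=(\alpha I-S_1)x^{(k)}+b,\\ (I+S_2)x^{(k+1)}=(I-H_2)x^{(k+\frac12)}+b.\end{cases} \tag{3}$$

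Both systems are assumed to be solved exactly. Denote the iteration matrix by $L(\alpha;Q)$, and put

$$P=(\alpha+\mu^2)I+Q,\qquad \Phi=(1+\mu^2)I+A^TA-Q,\qquad c=1+\alpha+\mu^2.$$

We call $P$ and $\Phi$ the inner matrices. The parameters are *admissible* if $\alpha>0$, $Q\succ0$ and $\Phi\succ0$, which are the hypotheses of [7, Theorem 3.1]. In that case

$$P\succ0,\qquad \Phi\succ0,\qquad c>0,\qquad P+\Phi=M+cI. \tag{4}$$

The second half-step enforces $e^{(k+1)}=g-Af^{(k+1)}$. From then on, (3) reads

$$\begin{cases}Pf^{(k+\frac12)}=(cI-\Phi)f^{(k)}+A^Tg,\\ \Phi f^{(k+1)}=(cI-P)f^{(k+\frac12)}+A^Tg.\end{cases} \tag{5}$$

This is the Peaceman–Rachford iteration for $M=(P-\frac c2I)+(\Phi-\frac c2I)$. Each step multiplies the error in $f$ by

$$T=I-c\,\Phi^{-1}P^{-1}M=\Phi^{-1}(XY)\Phi,\qquad X=cP^{-1}-I,\quad Y=c\,\Phi^{-1}-I. \tag{6}$$

The range of $L(\alpha;Q)$ lies in $\{(-Aw,w):w\in\mathbb R^n\}$, and on this subspace it acts as $w\mapsto Tw$. Hence

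$$\rho(L(\alpha;Q))=\rho(T)=\rho(XY),$$

as found in [7, Theorem 3.1]. We shall often use the scalar form of (6),

$$\Big(\frac cp-1\Big)\Big(\frac c\varphi-1\Big)=1-\frac{c\,(p+\varphi-c)}{p\varphi}. \tag{7}$$

The MSHSS method (see [6] or [4, Eq. (30)]) is (3) with $Q=0$ in the first half-step and $Q=(1+\mu^2-\gamma)I$, $\gamma>0$, in the second. The same elimination gives (4)–(6) with

$$P=(\alpha+\mu^2)I,\qquad \Phi=\gamma I+A^TA,\qquad c=\alpha+\gamma.$$

The SHSS method is the case $\gamma=1$.

Replacing $(A,g,\mu)$ by $(\theta A,\theta g,\theta\mu)$, with $\theta>0$, changes neither the solution of (1) nor $\kappa$ and $\hat\kappa$. We call this *rescaling by $\theta$*. It turns triples satisfying (4) into admissible parameters as follows.

**Lemma 2.1:** Let $(P,\Phi,c)$ satisfy (4), and let $\beta>0$ satisfy $c-\lambda_{\min}(P)<\beta<c-\mu^2$. Put

$$\theta=\beta^{-1/2},\qquad \alpha=\frac{c-\mu^2}{\beta}-1,\qquad Q=I+\frac{P-cI}{\beta}.$$

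Then $(\alpha,Q)$ is admissible for the rescaled data, the inner matrices are $P/\beta$ and $\Phi/\beta$, and the error matrix is the matrix $T$ in (6). Such a $\beta$ exists whenever $P\succ\mu^2I$ and $c>\mu^2$.

**Proof.** The bounds on $\beta$ give $\alpha>0$ and $Q\succ0$. Substitution shows that the rescaled method has $P/\beta$, $\Phi/\beta$, $M/\beta$, $c/\beta$ in place of $P,\Phi,M,c$. A common factor cancels in (6). The last assertion is immediate. ∎

## III. Convergence analysis and optimal regularization matrices

Since $X$ and $Y$ may both be indefinite, $T$ may have nonreal eigenvalues. We first give an enclosure that covers them.

**Lemma 3.1:** Let $X=\operatorname{diag}(x_i)$ be real, and let $Y$ be symmetric with $\operatorname{diag}(y_i^-)\preceq Y\preceq\operatorname{diag}(y_i^+)$. Then each eigenvalue of $XY$ lies, for some $i$, in the closed disc having the segment from $x_iy_i^-$ to $x_iy_i^+$ as a diameter.

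**Proof.** By increasing each $y_i^+$ by $\varepsilon$ and letting $\varepsilon\to0$, we may assume $y_i^-<y_i^+$. Put

$$D=\tfrac12\operatorname{diag}(y_i^++y_i^-),\qquad W=\tfrac12\operatorname{diag}(y_i^+-y_i^-),\qquad Z=W^{-1/2}(Y-D)W^{-1/2}.$$

Then $\|Z\|\le1$ and $W^{1/2}XYW^{-1/2}=XD+XWZ$. If $\lambda$ lies outside all the discs, the diagonal matrix $(\lambda I-XD)^{-1}XW$ has norm less than one. Therefore $\lambda I-XD-XWZ$ is nonsingular. ∎

**Theorem 3.2:** Let $\alpha>0$, $t\in\{0,1\}$ and $Q=R+tA^TA$, where $R$ is any symmetric matrix with eigenvalues

$$0<s_n\le\dots\le s_1<1+\mu^2+(1-t)\sigma_n^2.$$

Define

$$\lambda(s,\sigma)=1-\frac{(1+\alpha+\mu^2)(\mu^2+\sigma^2)}{(\alpha+\mu^2+s+t\sigma^2)\,(1+\mu^2-s+(1-t)\sigma^2)}.$$

Then the following statements hold.

(i) Each eigenvalue of $T$ lies, for some $i$, in the closed disc having the segment from $\lambda(s_i,\sigma_1)$ to $\lambda(s_i,\sigma_n)$ as a diameter. In particular,

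$$\rho(L(\alpha;Q))\le\max_{1\le i\le n}\max\{|\lambda(s_i,\sigma_1)|,|\lambda(s_i,\sigma_n)|\}. \tag{8}$$

(ii) Equality holds in (8) after $R$ is replaced by $URU^T$ for a suitable orthogonal $U$.

(iii) The method with $Q=URU^T+tA^TA$ converges for every orthogonal $U$ if and only if

$$(1+\alpha+\mu^2)(\mu^2+\sigma^2)<2(\alpha+\mu^2+s+t\sigma^2)(1+\mu^2-s+(1-t)\sigma^2) \tag{9}$$

for $s\in\{s_1,s_n\}$ and $\sigma\in\{\sigma_1,\sigma_n\}$.

**Proof.** (i) Work in an orthonormal eigenbasis of $R$. If $t=0$, then $X$ is diagonal and

$$0\prec(1+m_n)I-R\preceq\Phi\preceq(1+m_1)I-R.$$

Inversion reverses these inequalities and gives diagonal bounds for $Y$. Apply Lemma 3.1. By (7), the endpoints of the diameters are $\lambda(s_i,\sigma_1)$ and $\lambda(s_i,\sigma_n)$.

If $t=1$, then $\Phi=(1+\mu^2)I-R\succ0$, so $Y$ is diagonal, and

$$0\prec(\alpha+m_n)I+R\preceq P\preceq(\alpha+m_1)I+R.$$

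The same argument applies to $YX$, which has the spectrum of $XY$. On a disc with real center, the modulus is largest at an end of the real diameter. This gives (8).

(ii) Suppose that the maximum in (8) occurs at $(s_i,\sigma)$. Choose $U$ to map a unit eigenvector of $R$ for $s_i$ to a unit eigenvector of $A^TA$ for $\sigma^2$. The latter is then an eigenvector of $T$ for $\lambda(s_i,\sigma)$.

(iii) By (i) and (ii), convergence for all $U$ means that the right side of (8) is below one. Each $\lambda(s_i,\sigma)$ is less than $1$, and it exceeds $-1$ exactly when (9) holds. The right side of (9) is concave in $s$, so it suffices to test $s_1$ and $s_n$. ∎

For $R=sI$, part (ii) makes (8) an equality. We thus recover the spectral radii in [7, Theorems 3.2 and 3.3], and their case distinctions are replaced by the two inequalities in (9).

We turn to lower bounds. In the next two lemmas $(P,\Phi,c)$ is any triple satisfying (4), $\rho=\rho(T)$, and $p_-\le p_+$ and $\varphi_-\le\varphi_+$ are the extreme eigenvalues of $P$ and $\Phi$. In both proofs we divide $P,\Phi,M$ by $c$, and so assume $c=1$.

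**Lemma 3.3:** We have $1+\rho\ge c\,m_1/(p_+\varphi_+)$.

**Proof.** We may assume $m_1>p_+\varphi_+$. Since $m_1\le p_++\varphi_+-1$, identity (7) gives

$$\Big(\frac1{p_+}-1\Big)\Big(\frac1{\varphi_+}-1\Big)\le1-\frac{m_1}{p_+\varphi_+}<0. \tag{10}$$

Interchanging $P$ and $\Phi$ preserves $\rho$, so assume $p_+<1<\varphi_+$. Then $X\succeq(1/p_+-1)I\succ0$, and $XY$ is similar to the symmetric matrix $X^{1/2}YX^{1/2}$. Let $y$ be a unit eigenvector of $\Phi$ for $\varphi_+$. The Rayleigh quotient of $X^{1/2}YX^{1/2}$ at $X^{-1/2}y$ is

$$\frac{1/\varphi_+-1}{y^TX^{-1}y}\le\Big(\frac1{p_+}-1\Big)\Big(\frac1{\varphi_+}-1\Big).$$

This quotient is at least $-\rho$, and (10) completes the proof. ∎

The other end of the spectrum requires a counting argument.

**Lemma 3.4:** We have $1-\rho\le c\,\hat m/(p_-\varphi_-)$. If $P\preceq cI$ or $P\Phi=\Phi P$, then $\hat m$ may be replaced by $m_n$.

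**Proof.** We may assume $\rho<1$. Fix $z\in(0,1-\rho)$ such that $I-zP$ is nonsingular. Such $z$ come arbitrarily close to $1-\rho$, so for the first assertion it suffices to prove $zp_-\varphi_-<\hat m$.

*Step 1: an inertia count.* For $0<\zeta\le z$, define

$$G(\zeta)=\begin{pmatrix}I-\zeta P&\sqrt{1-\zeta}\,I\\ \sqrt{1-\zeta}\,I&I-\zeta\Phi\end{pmatrix}.$$

The off-diagonal blocks are scalar matrices, so

$$\det G(\zeta)=\det(\zeta^2P\Phi-\zeta M)=\zeta^n\det(P\Phi)\det\big(T-(1-\zeta)I\big).$$

This is nonzero because $1-\zeta>\rho$. Hence the inertia of $G(\zeta)$ is constant on $(0,z]$.

When $I-\zeta P$ is nonsingular, its Schur complement is

$$I-\zeta\Phi-(1-\zeta)(I-\zeta P)^{-1}=\zeta\big(h_\zeta(P)-M\big),\qquad h_\zeta(p)=\frac{\zeta p(1-p)}{1-\zeta p}. \tag{11}$$

The inertia of a symmetric matrix is the sum of the inertias of a nonsingular leading block and of its Schur complement [10]. For small $\zeta$, the block is positive definite and (11) is negative definite. Thus $G(z)$ has exactly $n$ positive eigenvalues.

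Let $j$ be the number of eigenvalues of $P$ greater than $1/z$, counted with multiplicity. Then $I-zP$ has $n-j$ positive eigenvalues, and therefore

$$h_z(P)-M\ \text{ is nonsingular and has exactly } j \text{ positive eigenvalues.} \tag{12}$$

*Step 2: the general bound.* Suppose that $zp_-\varphi_-\ge\hat m$. Since $p_-+\varphi_--1\le m_n\le\hat m$, identity (7) gives

$$\Big(\frac1{p_-}-1\Big)\Big(\frac1{\varphi_-}-1\Big)\ge1-z>\rho. \tag{13}$$

So $p_-$ and $\varphi_-$ are both greater than one or both less than one. In the first case $-X\succeq(1-1/p_-)I\succ0$ and $-Y\succeq(1-1/\varphi_-)I\succ0$. Every eigenvalue of $XY$ is then at least the left side of (13), which is impossible. Hence both are less than one, and

$$\hat m<p_-\varphi_-<\varphi_-<1.$$

Put $r=\lfloor n/2\rfloor+1$. Let $\mathcal V$ be the $r$-dimensional space spanned by orthonormal eigenvectors of $M$ for $m_{\lceil n/2\rceil},\dots,m_n$. For unit vectors $y\in\mathcal V$,

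$$y^TMy\le\hat m,\qquad y^TPy=y^T(M+I-\Phi)y\le1+\hat m-\varphi_-<1.$$

By the Courant–Fischer theorem, $P$ has at least $r$ eigenvalues $p\le1+\hat m-\varphi_-$. Each of them satisfies $zp<1$ and

$$zp(1+\hat m-p)\ge zp_-\varphi_-\ge\hat m,$$

which rearranges to $h_z(p)\ge\hat m$. The $j$ eigenvalues $p>1/z$ are different from these, and they satisfy

$$h_z(p)=p\,\frac{zp-z}{zp-1}>p>1>\hat m.$$

Consequently $y^Th_z(P)y\ge\hat m\|y\|^2$ on a subspace $\mathcal W$ of dimension at least $r+j$. The quadratic form of $h_z(P)-M$ is nonnegative on $\mathcal V\cap\mathcal W$, whose dimension is at least $2r+j-n\ge j+1$. This contradicts (12).

*Step 3: the two special cases.* If $P\preceq I$, then $j=0$, so (11) is negative definite at $\zeta=z$. Thus

$$\Phi\succ(I-P)(I-zP)^{-1}\succeq\frac{I-P}{1-zp_-}.$$

It follows that $M=\Phi-(I-P)\succ zp_-\Phi\succeq zp_-\varphi_-I$. Now let $z\to1-\rho$.

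If $P$ and $\Phi$ commute, they have a common eigenvector in the eigenspace of $M$ for $m_n$. Let $p,\varphi$ be the corresponding eigenvalues. Then $1-m_n/(p\varphi)$ is an eigenvalue of $T$, and so $1-\rho\le m_n/(p_-\varphi_-)$. ∎

We can now state the main theorem. Given $\kappa_1,\kappa_2\ge1$, call $(\theta,\alpha,Q)$ *feasible* if $(\alpha,Q)$ is admissible for the data rescaled by $\theta$ and

$$\operatorname{cond}(P)\le\kappa_1,\qquad \operatorname{cond}(\Phi)\le\kappa_2.$$

Here $P$, $\Phi$, $T$ and $L(\alpha;Q)$ refer to the rescaled data. Write $A^TA=\sum_i\sigma_i^2w_iw_i^T$ with orthonormal $w_i$, and put

$$B_\tau=\sum_i\min\{\sigma_i^2,\tau\}\,w_iw_i^T.$$

**Theorem 3.5:** Let $\kappa_1,\kappa_2\ge1$ and $1<\kappa_1\kappa_2<\kappa$, and set

$$\rho_*=\frac{\kappa-\kappa_1\kappa_2}{\kappa+\kappa_1\kappa_2}.$$

(i) There is an explicit feasible choice with $Q=sI+\theta^2B_\tau$, $s>0$, for which $T$ is symmetric and

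$$\rho(L(\alpha;Q))=\|T\|=\rho_*.$$

If $\kappa_2>1$, this choice has $Q\prec I$.

(ii) Every feasible choice has $\|T\|\ge\rho_*$. It also has $\rho(L(\alpha;Q))\ge\rho_*$ if $Q\preceq I$ or if $Q$ commutes with $A^TA$.

(iii) Every feasible choice has

$$\rho(L(\alpha;Q))\ge\frac{\hat\kappa-\kappa_1\kappa_2}{\hat\kappa+\kappa_1\kappa_2}. \tag{14}$$

Hence the infimum $\rho_{\rm opt}$ of the spectral radius over all feasible choices equals $\rho_*$ if $\sigma_{\lceil n/2\rceil}=\sigma_n$, and in particular if $\operatorname{rank}A<n/2$. In general,

$$1-\rho_*\le1-\rho_{\rm opt}\le\Big(1+\frac{\sigma_{\lceil n/2\rceil}^2}{\mu^2}\Big)(1-\rho_*). \tag{15}$$

**Proof.** (i) We construct a triple satisfying (4) for the unscaled matrix $M$ and then use Lemma 2.1. Let $u$ be the largest real root of

$$q(u)=(u-\kappa_1)\big[(\kappa_2-1)(u-1)-\rho_*\big]-\rho_*\kappa_1\kappa_2(u-1). \tag{16}$$

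There are three cases.

- If $\kappa_1,\kappa_2>1$, then $q(\kappa_1)<0$ and the leading coefficient is positive, so $u>\kappa_1$.
- If $\kappa_1=1$, then $u=1+\rho_*(\kappa_2+1)/(\kappa_2-1)>\kappa_1$.
- If $\kappa_2=1$, then $u=2\kappa_1/(\kappa_1+1)>1$.

Define

$$v=1+\frac{\rho_*}{u-1},\quad c=\frac{m_nuv}{1-\rho_*},\quad p=\frac cu,\quad \varphi=\frac cv,\quad \tau=\sigma_n^2+(\kappa_1-1)p. \tag{17}$$

The definition of $v$ and the equation $q(u)=0$ give

$$(u-1)(v-1)=\rho_*,\qquad \Big(\frac u{\kappa_1}-1\Big)\Big(\frac v{\kappa_2}-1\Big)=-\rho_*. \tag{18}$$

Apply (7) to both equations, and use $\kappa_1\kappa_2(1+\rho_*)/(1-\rho_*)=\kappa$. We obtain

$$p+\varphi-c=m_n,\qquad \kappa_1p+\kappa_2\varphi-c=m_1.$$

Thus $\sigma_1^2-\tau=(\kappa_2-1)\varphi$, and $\tau\in[\sigma_n^2,\sigma_1^2]$. The matrices

$$P=(p-\sigma_n^2)I+B_\tau,\qquad \Phi=\varphi I+A^TA-B_\tau \tag{19}$$

therefore satisfy (4). Their extreme eigenvalues are $p,\kappa_1p$ and $\varphi,\kappa_2\varphi$, so their condition numbers are $\kappa_1$ and $\kappa_2$.

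Both matrices are diagonal in the basis $w_i$, so $T$ is symmetric. Their eigenvalue pairs $(p_i,\varphi_i)$ lie on the polygonal path

$$(p,\varphi)\ \longrightarrow\ (\kappa_1p,\varphi)\ \longrightarrow\ (\kappa_1p,\kappa_2\varphi),$$

and both ends occur. The corresponding eigenvalue $(c/p_i-1)(c/\varphi_i-1)$ of $T$ is monotone along each segment. By (18), its values at the ends are $\rho_*$ and $-\rho_*$. At the corner it equals $(u/\kappa_1-1)(v-1)$, which belongs to $(0,\rho_*]$ if $\kappa_2>1$ and equals $-\rho_*$ if $\kappa_2=1$. Hence $\rho(T)=\|T\|=\rho_*$.

Finally, $c>p=m_nv/(1-\rho_*)>m_n$. We may therefore apply Lemma 2.1 with any

$$\beta\in(c-p+\sigma_n^2,\ c-\mu^2).$$

It yields $Q=sI+\theta^2B_\tau$ with $s=1-(c-p+\sigma_n^2)/\beta>0$. If $\kappa_2>1$, then $\kappa_1p<c$, and so $Q\prec I$.

(ii) If $\|T\|<1$, the identity $cM=P\Phi(I-T)$ gives

$$\kappa\le\kappa_1\kappa_2\,\frac{1+\|T\|}{1-\|T\|}.$$

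Thus $\|T\|\ge\rho_*$ in all cases. Next, $Q\preceq I$ is equivalent to $P\preceq cI$, and $P$ commutes with $\Phi$ whenever $Q$ commutes with $A^TA$. In either case, if $\rho<1$, Lemmas 3.3 and 3.4 give

$$\frac{1+\rho}{1-\rho}\ge\frac{\kappa}{\operatorname{cond}(P)\operatorname{cond}(\Phi)}, \tag{20}$$

and hence $\rho\ge\rho_*$.

(iii) For an arbitrary feasible choice with $\rho<1$, the same lemmas give (20) with $\hat\kappa$ in place of $\kappa$. This proves (14). Together with (i), it yields

$$1\le\frac{1-\rho_{\rm opt}}{1-\rho_*}\le\frac{\kappa+\kappa_1\kappa_2}{\hat\kappa+\kappa_1\kappa_2}\le\frac{\hat m}{m_n}\le1+\frac{\sigma_{\lceil n/2\rceil}^2}{\mu^2},$$

which proves the remaining assertions. ∎

**Corollary 3.6:** Let $1<\omega<\sqrt\kappa$, and require both inner condition numbers to be at most $\omega$. For every rescaling and all admissible parameters, the SHSS and MSHSS methods and the two SRHSS versions of [7] have spectral radius at least $(\kappa-\omega)/(\kappa+\omega)$. The choice in Theorem 3.5(i) has spectral radius

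$$\frac{\kappa-\omega^2}{\kappa+\omega^2}<\Big(\frac{\kappa-\omega}{\kappa+\omega}\Big)^{\omega}.$$

**Proof.** Each of the four earlier methods satisfies (4) with one of $P,\Phi$ a scalar matrix. The two matrices commute, so whenever $\rho<1$, (20) holds with denominator at most $\omega$. This gives the lower bound. The displayed inequality is equivalent to $\operatorname{artanh}(\omega y)>\omega\operatorname{artanh}y$ for $y=\omega/\kappa$, which follows from the power series. ∎

By (15), $\rho_*$ is nearly optimal whenever the median singular value is small compared with $\mu$. The next theorem shows that some such condition is needed. Its construction makes pairs of eigenvalues coalesce, as in Young's optimal SOR method [14].

**Theorem 3.7:** If $\sigma_{\lceil n/2\rceil}>0$, then for $\kappa_1=\kappa_2=16\hat\kappa$ there is a feasible choice with

$$\rho(L(\alpha;Q))=\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^2.$$

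Consequently, for every $n\ge2$, inequality (14) fails for some $A$ and $\mu$ if the index $\lceil n/2\rceil$ in the definition of $\hat\kappa$ is increased.

**Proof.** Take $c=m_1$. For $i\le\lfloor n/2\rfloor$, put $\xi=m_i$, $\eta=m_{n+1-i}$ and $d=c-\sqrt{\xi\eta}$. Then $\eta\le\xi\le c$ and $\xi\ge\hat m>\mu^2$. On the span of $w_i$ and $w_{n+1-i}$, where $M$ acts as $M_i=\operatorname{diag}(\xi,\eta)$, define

$$P_i=\frac12\begin{pmatrix}c+\xi&d\\d&c+\eta\end{pmatrix},\qquad \Phi_i=\frac12\begin{pmatrix}c+\xi&-d\\-d&c+\eta\end{pmatrix}.$$

Their sum is $M_i+cI$. If $n$ is odd, let $P$ and $\Phi$ act as $\hat m$ and $c$ on the remaining eigenvector, so that $T$ vanishes there.

Both blocks have positive trace at most $2m_1$ and determinant

$$\Delta=\tfrac14c(\sqrt\xi+\sqrt\eta)^2\ge\tfrac14m_1\hat m.$$

All eigenvalues of $P$ and $\Phi$ therefore lie in $[\hat m/8,2m_1]$. This gives (4) and the bounds on the condition numbers.

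Since $0\le d\le c-\eta\le c+\xi-2\eta$, we have $P_i\succeq\eta I$, and $P_i\succ\eta I$ if $\xi>\eta$. As $\xi>\mu^2$, it follows that $P\succ\mu^2I$. Also $c>\mu^2$, so Lemma 2.1 applies.

The matrix $c\,\Phi_i^{-1}P_i^{-1}M_i$ has determinant $c^2\xi\eta/\Delta^2$ and trace

$$\frac{c}{4\Delta^2}\Big\{\xi\big[(c+\eta)^2-d^2\big]+\eta\big[(c+\xi)^2-d^2\big]\Big\}=\frac{2c\sqrt{\xi\eta}}{\Delta}.$$

The corresponding block of $T$ thus has the double eigenvalue

$$1-\frac{c\sqrt{\xi\eta}}{\Delta}=\Big(\frac{\sqrt\xi-\sqrt\eta}{\sqrt\xi+\sqrt\eta}\Big)^2.$$

This is largest for $i=1$, which proves the first assertion.

Now let the first $\lceil n/2\rceil$ singular values equal one and the others zero. Then $\hat\kappa=1$ and $\kappa=1+\mu^{-2}$. As $\mu\to0$, the construction has $1-\rho\sim4/\sqrt\kappa$ with $\kappa_1=\kappa_2=16$. With a larger index, (14) would require $1-\rho\le512/(\kappa+256)$, which fails for small $\mu$. ∎

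**Remark 3.8:** The matrices in Theorem 3.5(i) interpolate between the two choices of [7]. For $\kappa_1=1$ we have $\tau=\sigma_n^2$, so $Q$ is scalar, and (18) is the balancing condition behind $\alpha^*$ in [7, Theorem 3.2]. For $\kappa_2=1$ we have $\tau=\sigma_1^2$ and $B_\tau=A^TA$.

The rescaling cancels in (5), so the method of Theorem 3.5(i) can be run on the original data.

**Algorithm 3.1: the SRHSS method with prescribed inner condition numbers**

1. Given $f^{(0)}$ and $\kappa_1,\kappa_2$ as in Theorem 3.5, compute $p,\varphi,\tau$ from (16) and (17).
2. Represent $E=\sum_{\sigma_i^2>\tau}(\sigma_i^2-\tau)w_iw_i^T$ in factored form.
3. For $k=0,1,\dots$, repeat Steps 4 and 5 until the residual is small enough.
4. $f^{(k+\frac12)}=f^{(k)}+\big[(p-\sigma_n^2)I+A^TA-E\big]^{-1}(A^Tg-Mf^{(k)})$.
5. $f^{(k+1)}=f^{(k+\frac12)}+(\varphi I+E)^{-1}(A^Tg-Mf^{(k+\frac12)})$.

Step 4 is a positive definite solve with condition number $\kappa_1$. The inverse in Step 5 is available explicitly from the pairs $(\sigma_i,w_i)$ with $\sigma_i^2>\tau$. Computing these pairs is a setup cost that the methods of [7] do not have. Corollary 3.6 compares outer convergence factors, and we make no claim about total work or about nonstationary methods such as that of [4].

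## IV. Numerical examples

The values below are evaluations of the formulas in Section III and do not come from computer experiments.

**Example 4.1:** Let $\alpha\ge1$ and $0\prec Q\preceq I$. Then (9) holds with $t=0$, because

$$2(\alpha+\mu^2+s)>1+\alpha+\mu^2,\qquad 1+\mu^2-s+\sigma^2\ge\mu^2+\sigma^2.$$

The method therefore converges for every $A$ and every $\mu>0$, without commutativity. The usual estimate $\rho\le\|X\|\|Y\|$ cannot show this. For $\alpha=1$, $A=\operatorname{diag}(1,0)$ and $Q=\operatorname{diag}(\frac12,1)$, it gives $2/(\mu^2(3+2\mu^2))$, which is unbounded as $\mu\to0$.

**Example 4.2:** Let $\sigma_1=1$, $\sigma_n=0$ and $\mu=0.0046$, the value of $\mu$ in [7, Example 4.2]. Then $\kappa\approx47260$. Table I lists the factors of Corollary 3.6, with IT the least $k$ such that $\rho^k\le10^{-6}$.

TABLE I: Convergence factors for inner condition numbers at most $\omega$.

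| $\omega$ | Lower bound for the four earlier methods | IT | Algorithm 3.1 | IT |
|---|---|---|---|---|
| 50 | 0.997886 | 6530 | 0.899518 | 131 |
| 100 | 0.995777 | 3265 | 0.650716 | 33 |
| 200 | 0.991572 | 1633 | 0.083199 | 6 |

## V. Conclusion

The spectral radius formulas known for $Q=sI$ and $Q=sI+A^TA$ extend to exact worst-case bounds when $sI$ is replaced by a symmetric matrix with eigenvalues in the same range. When rescaling is allowed and the inner condition numbers are bounded by $\kappa_1,\kappa_2$ with $1<\kappa_1\kappa_2<\kappa$, cutting the spectrum of $A^TA$ at an explicit level gives the factor $(\kappa-\kappa_1\kappa_2)/(\kappa+\kappa_1\kappa_2)$. This is the least possible value of $\|T\|$ for every $A$, and the least possible spectral radius when $\sigma_{\lceil n/2\rceil}=\sigma_n$. For other spectra, (15) brackets the least spectral radius. Its exact value remains open there, and Theorem 3.7 shows that a noncommuting $Q$ can then be faster than every commuting one.
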